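# The method of multipliers for linearly constrained multiobjective optimization: fixed penalties and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the method of multipliers solves linearly constrained convex multiobjective problems with any fixed penalty parameter and without prescribed weights. The $m$ objectives may be nonsmooth. The feasibility violation, the objective gap and the KKT residual of the last iterate are $\mathcal O((\log k)^{C_m}/k)$, and the objective vectors converge. The same holds for a single-loop version in the strongly convex case. Explicit examples show that the single objective theory does not carry over. Even for strongly convex quadratics, the multipliers can diverge and the residual can stay above $c/k$. A logarithmic factor is necessary for three objectives, and the best rate that is uniform in $m$ is $k^{-1/2}$, attained with $\log_2 k$ objectives. Finally, an anchored single-loop variant has the rate $\mathcal O(1/k)$ for convex composite objectives.

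## 1 Introduction

Many decision problems combine conflicting costs with budget or balance equations. They lead to the linearly constrained multiobjective optimization problem

$$\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_m(x))^\top\quad\text{s.t. } Ax=b,\tag{LCMOP}$$

with $A\in\mathbb R^{r\times n}$, $b\in\mathbb R^r$ and proper closed convex functions $f_j$.

For smooth objectives, Luo, Shu and Yang [20] introduced an accelerated multiobjective primal-dual flow and its discretization AMPD-QP. All objectives share one multiplier $\xi_k$, and the iteration itself chooses their weights. As in the single objective case [19], the dual update can be summed exactly:

$$\xi_k=\xi_0+\frac{Ax_k-b}{\theta_k}-\frac{Ax_0-b}{\theta_0},\qquad \theta_k\to0 .$$

Thus feasibility comes from a penalty parameter $1/\theta_k$ that tends to infinity. The classical reason for using multipliers is that the penalty can stay fixed. We ask whether this remains true for several objectives, and study

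$$\left\{\begin{aligned}x_{k+1}&\in\operatorname*{argmin}_x\ \max_{1\le j\le m}\,[f_j(x)-f_j(x_k)]+\langle\xi_k,Ax-b\rangle+\frac\rho2\|Ax-b\|^2,\\ \xi_{k+1}&=\xi_k+\rho(Ax_{k+1}-b),\end{aligned}\right.\tag{MM}$$

together with its linearized versions. The maximum is the usual device of multiobjective descent methods [10, 25].

### 1.1 Single objective optimization problems

For $m=1$, (MM) is the method of Hestenes [14] and Powell [22]. Rockafellar [24] analyzed it as a proximal point method on the dual problem and proved that $\xi_k$ converges for every $\rho>0$ if a multiplier $\xi^*$ exists. Moreover, $\|Ax_k-b\|\le\|\xi_0-\xi^*\|/(\rho k)$; see Güler [11]. For strongly convex quadratics the convergence is linear. Linearization gives the single-loop methods of [4, 7]. Their last iterates can be studied through the monotonicity of the step length [13] and accelerated by Halpern's anchoring [8, 12, 17, 18].

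### 1.2 Multiobjective optimization problems

If weights or a reference point are fixed in advance, (LCMOP) becomes a scalar problem and the above theory applies. The steepest descent, proximal point and proximal gradient methods of [10, 2, 25] avoid this choice. For constrained problems, El Moudden and El Ghali [9] eliminate variables. Cocchi, Lapucci and Mansueto [5, 6] use an augmented Lagrangian whose penalty may increase, and prove stationarity of limit points.

The closest work is [20]. It bounds the feasibility violation and the objective gap by $\mathcal O(1/k)$, or $\mathcal O(1/k^2)$ under strong convexity. It gives no rate for the KKT residual, which is its stopping criterion, and it lists nonsmooth objectives as an open direction. Jiang and Luo [15] have since obtained residual rates for an unconstrained flow. To our knowledge, no convergence rate is known for a multiobjective multiplier method with a fixed penalty and self-selected weights.

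The difficulty is that the dual function of (MM) changes at each step, so no saddle point serves as the center of a Lyapunov function. Our results are as follows.

- **Convergence for every fixed penalty.** All three optimality measures are $\mathcal O(k^{-1/2})$ with constants independent of $m$, for both exact and linearized subproblems (Theorem 3.1).
- **The classical rate up to logarithms.** For (MM), and for the linearized method under strong convexity, the rate is $\mathcal O((\log k)^{C_m}/k)$ (Theorem 4.1). This is the main result. It implies that $F(x_k)$ converges, and that $x_k$ converges for strictly convex objectives.
- **Lower bounds.** Linear convergence and convergence of the multipliers both fail. The constant in front of $1/k$ must grow exponentially with $m$, and the logarithm cannot be removed (Theorems 5.1 and 5.2).
- **An anchored method.** A single-loop variant attains the convex rate $\mathcal O(1/k)$ of [20] for nonsmooth composite objectives, and also for the KKT residual (Theorem 6.1).

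### 1.3 Organization

Section 2 fixes the setting. Section 3 presents the method and its Lyapunov analysis. Section 4 proves the main estimate, and Section 5 the lower bounds. Section 6 treats anchoring, and Section 7 concludes.

## 2 Preliminary

### 2.1 Notation

We write $\Delta_m$ for the unit simplex, $\mathbf 1=(1,\dots,1)^\top$, and $\|x\|_M^2=\langle Mx,x\rangle$ for $M\succeq0$. Vector inequalities are componentwise. Let $\mathcal S^{1,1}_{\mu,L}$, $0\le\mu\le L$, be the class of $\mu$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient. Each $h\in\mathcal S^{1,1}_{\mu,L}$ satisfies the standard inequalities

$$h(x)-h(y)\le\langle\nabla h(u),x-y\rangle+\tfrac L2\|x-u\|^2,\tag{2.1}$$

$$\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\max\{\mu\|x-y\|^2,\ \|\nabla h(x)-\nabla h(y)\|^2/L\},\tag{2.2}$$

where the last entry is read as $0$ if $L=0$. The following assumptions hold throughout.

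**Assumption 1.** $f_j=g_j+h_j$, where the $g_j$ are proper closed convex functions with a common domain $X$, and $h_j\in\mathcal S^{1,1}_{\mu,L}$. The choice $h_j=0$, $\mu=L=0$ is allowed.

**Assumption 2.** Every $f_j$ has bounded level sets, and $b$ lies in the relative interior of $AX$.

For $X=\mathbb R^n$, the last condition is just feasibility. Put

$$\Omega=\{x\in X:Ax=b\},\qquad \underline f=\min_j\inf f_j>-\infty,\qquad R(\alpha)=\sup\{\|x\|:\min_jf_j(x)\le\alpha\}.$$

Let $E$ be the linear span of $AX-b$, and $\Pi$ the orthogonal projection onto $E$. By Assumption 2 there are a polytope $Y\subset X$ and $\delta_0>0$ such that $AY-b$ contains the closed ball of radius $\delta_0$ about $0$ in $E$. Fix $\bar x\in Y\cap\Omega$ and let $\bar f=\max_j\max_Yf_j<\infty$.

### 2.2 Pareto optimality and merit functions

A point $x\in\Omega$ is *weakly Pareto optimal* if no $z\in\Omega$ has $F(z)<F(x)$. It is *Pareto optimal* if no $z\in\Omega$ has $F(z)\le F(x)$ and $F(z)\ne F(x)$.

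For $\lambda\in\Delta_m$, let $f_\lambda=\sum_j\lambda_jf_j$ with domain $X$, and $h_\lambda=\sum_j\lambda_jh_j$. Set $C(x)=\bigcup_\lambda\partial f_\lambda(x)$. For smooth objectives this is the convex hull of the gradients. Following [20], we measure optimality by $\|Ax-b\|$ and

$$U(x)=\sup_{z\in\Omega}\min_j\,[f_j(x)-f_j(z)],\qquad {\rm KKT}(x,\xi)=\sqrt{\|Ax-b\|^2+\operatorname{dist}^2(-A^\top\xi,C(x))}.$$

**Lemma 2.1.** *For $x\in X$, we have $U(x)\ge-(\bar f-\underline f)\|Ax-b\|/\delta_0$.*

*Proof.* The claim is clear if $e=Ax-b$ vanishes. Otherwise take $y\in Y$ with $Ay-b=-\delta_0e/\|e\|$, and let $t=\|e\|/(\delta_0+\|e\|)$. Then $z=(1-t)x+ty\in\Omega$, and $f_j(z)-f_j(x)\le t(\bar f-\underline f)$ for all $j$. ∎

## 3 A Multiobjective Method of Multipliers

### 3.1 Numerical scheme

Fix $\rho>0$, a symmetric matrix $M\succeq LI$, and $(x_0,\xi_0)\in X\times\mathbb R^r$. For $k\ge1$, let $\phi_k$ be the vector function with components

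$$\phi_{k,j}(x)=g_j(x)-g_j(x_{k-1})+\langle\nabla h_j(x_{k-1}),x-x_{k-1}\rangle,$$

and compute

$$\left\{\begin{aligned}x_k&\in\operatorname*{argmin}_x\ \max_j\phi_{k,j}(x)+\langle\xi_{k-1},Ax-b\rangle+\frac\rho2\|Ax-b\|^2+\frac12\|x-x_{k-1}\|_M^2,\\ \xi_k&=\xi_{k-1}+\rho(Ax_k-b).\end{aligned}\right.\tag{3.1}$$

The subproblem objective is closed and bounded below by $f_1$ plus a constant. Hence a minimizer exists, and any minimizer may be chosen.

Taking $h_j=0$ and $M=0$ gives (MM). Taking $M=\tau^{-1}I-\rho A^\top A$ with $\tau^{-1}\ge L+\rho\|A\|^2$ gives a single-loop method. For $g_j=0$ it reads

$$\zeta_k=\xi_k+\rho(Ax_k-b),\qquad x_{k+1}=x_k-\tau\big(A^\top\zeta_k+\mathbf{proj}_{C(x_k)}(-A^\top\zeta_k)\big),$$

and has the same cost per step as AMPD-QP.

**Remark 3.1.** It is not enough to choose an arbitrary Pareto point of the vector augmented Lagrangian that is no worse than the current point. For $F(x)=(x,-x)$ on $[-2,2]$, the constraint $x=0$ and $\rho=1$, that rule permits the cycle $(x,\xi)=(1,0),(1,1),(-1,0),(-1,-1)$.

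### 3.2 Discrete Lyapunov analysis

Let $\|(x,\xi)\|_*^2=\|x\|_M^2+\|\xi\|^2/\rho$, with semi-inner product $\langle\cdot,\cdot\rangle_*$. Write

$$e_k=Ax_k-b,\quad d_k=x_k-x_{k-1},\quad z_k=(x_k,\xi_k),\quad v_k=z_k-z_{k-1}=(d_k,\rho e_k).$$

Our Lyapunov function is the squared step length

$$\mathcal E_k=\|v_k\|_*^2=\|d_k\|_M^2+\rho\|e_k\|^2 .$$

**Lemma 3.1.** *For $k\ge1$ there is $\lambda_k\in\Delta_m$ such that $\langle\lambda_k,\phi_k(x_k)\rangle=\sigma_k:=\max_j\phi_{k,j}(x_k)$ and*

$$\langle\lambda_k,\phi_k(x)-\phi_k(x_k)\rangle\ge-\langle A^\top\xi_k+Md_k,x-x_k\rangle\quad\forall x\in X.\tag{3.2}$$

*Put $p_k=\nabla h_{\lambda_k}(x_k)-\nabla h_{\lambda_k}(x_{k-1})$ and $w_k=p_k-Md_k$. Then*

$$\sigma_k\le-\langle A^\top\xi_k+Md_k,x_k-x_{k-1}\rangle,\qquad \sigma_{k+1}\ge\langle p_k-Md_k-A^\top\xi_k,x_{k+1}-x_k\rangle,\tag{3.3}$$

*and, for all $x\in X$ and $u\in\mathbb R^n$,*

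$$\langle\lambda_k,F(x)-F(x_k)\rangle\ge\langle w_k-A^\top\xi_k,x-x_k\rangle,\tag{3.4}$$

$$\langle\lambda_k,F(x)-F(x_k)\rangle\ge-\langle A^\top\xi_k+Md_k,x-x_k\rangle-\tfrac12\|d_k\|_M^2,\tag{3.5}$$

$$|\langle w_k,u\rangle|\le2\|d_k\|_M\|u\|_M.\tag{3.6}$$

*Proof.* Write the subproblem objective as $\max_j\Phi_j$. No $x\in X$ satisfies $\Phi_j(x)<\max_i\Phi_i(x_k)$ for all $j$. By convex separation, some $\lambda_k\in\Delta_m$ satisfies $\sum_j\lambda_{k,j}\Phi_j\ge\max_i\Phi_i(x_k)$ on $X$. Thus $\lambda_k$ is supported on the active indices, and $x_k$ minimizes this weighted sum. Its quadratic part has gradient $A^\top\xi_k+Md_k$ at $x_k$, which gives (3.2).

Taking $x=x_{k-1}$ gives the first part of (3.3). We can also rewrite (3.2) as

$$\langle\lambda_k,\phi_{k+1}(x)\rangle\ge\langle w_k-A^\top\xi_k,x-x_k\rangle .$$

Taking $x=x_{k+1}$ gives the second part of (3.3), and $\phi_{k+1}(x)\le F(x)-F(x_k)$ gives (3.4). Inequality (3.5) follows from (3.2), (2.1) and $M\succeq LI$. Finally, $|\langle p_k,u\rangle|\le L\|d_k\|\|u\|\le\|d_k\|_M\|u\|_M$, which yields (3.6). ∎

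The two inequalities in (3.3) compare consecutive steps even though their weights differ.

**Lemma 3.2.** *For $k\ge1$,*

$$\|v_{k+1}-v_k\|_*^2+\mu\|d_k\|^2\le4(\mathcal E_k-\mathcal E_{k+1}).\tag{3.7}$$

*Proof.* The upper and lower bounds for $\sigma_{k+1}$, together with $Ad_{k+1}=e_{k+1}-e_k$, give

$$\langle v_{k+1},v_{k+1}-v_k\rangle_*+\langle p_k,d_{k+1}\rangle\le0 .$$

If $L=0$, then $p_k=0$ and $\mu=0$. Otherwise (2.2) gives

$$\langle p_k,d_{k+1}\rangle\ge\frac\mu3\|d_k\|^2+\frac2{3L}\|p_k\|^2-\|p_k\|\|d_{k+1}-d_k\|\ge\frac\mu3\|d_k\|^2-\frac38\|v_{k+1}-v_k\|_*^2 .$$

Now use $2\langle v_{k+1},v_{k+1}-v_k\rangle_*=\mathcal E_{k+1}-\mathcal E_k+\|v_{k+1}-v_k\|_*^2$. ∎

**Lemma 3.3.** *There are constants $B>0$ and $\bar\alpha$ such that $\min_jf_j(x_k)\le\bar\alpha$ for $k\ge1$, and*

$$\sqrt\rho\,\|e_0\|\le B,\qquad\|z_k\|_*\le B\quad(k\ge0).\tag{3.8}$$

*They depend only on $\|x_0\|,\|\xi_0\|,\|e_0\|,\rho,\|M\|,\delta_0,\underline f,\bar f$ and $R(\bar f)$.*

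*Proof.* Let $V_k=\frac12\|z_k-(\bar x,0)\|_*^2$. Then

$$V_k-V_{k-1}\le\langle\xi_k,e_k\rangle+\langle Md_k,x_k-\bar x\rangle-\tfrac12\|d_k\|_M^2 .$$

By (3.5), every $x\in Y$ satisfies

$$V_k-V_{k-1}\le\bar f-\min_jf_j(x_k)+\langle\xi_k,Ax-b\rangle+\langle Md_k,x-\bar x\rangle.\tag{3.9}$$

With $k=1$ and $x=\bar x$, this bounds $V_1$ and hence $\mathcal E_1$.

Suppose that $V_k>V_{k-1}$. Taking $x=\bar x$ gives $\|x_k\|\le R(\bar f)$. Taking $x\in Y$ with $\langle\xi_k,Ax-b\rangle=-\delta_0\|\Pi\xi_k\|$, and using $\mathcal E_k\le\mathcal E_1$, gives

$$\delta_0\|\Pi\xi_k\|\le\bar f-\underline f+2R(\bar f)\sqrt{\|M\|\mathcal E_1}.$$

The vector $\xi_k-\Pi\xi_k$ does not depend on $k$. So there is a constant $V_*$ with $V_k\le V_*$ whenever $V_k>V_{k-1}$. By induction, $V_k\le\max\{V_0,V_*\}$ for all $k$, which proves (3.8). By (3.9) with $x=\bar x$, we may take $\bar\alpha=\bar f+\max\{V_0,V_*\}$. ∎

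From now on, $B$ is any positive number satisfying (3.8). In particular $\mathcal E_k\le4B^2$.

**Theorem 3.1.** *For every $\rho>0$ and $k\ge1$, the iterates of (3.1) satisfy*

$$\mathcal E_k\le\frac{32B^2}k,\qquad \|Ax_k-b\|+|U(x_k)|+{\rm KKT}(x_k,\xi_k)\le C\sqrt{\mathcal E_k},\tag{3.10}$$

*where $C$ depends only on $R(\bar\alpha)$ and the data listed in Lemma 3.3. The sequence $x_k$ is bounded, and its cluster points are weakly Pareto optimal.*

*Proof.* For $1\le s\le t$, summation by parts and (3.7) give

$$\sum_{i=s}^t\mathcal E_i=\langle v_t,z_t\rangle_*-\langle v_s,z_{s-1}\rangle_*+\sum_{i=s}^{t-1}\langle v_i-v_{i+1},z_i\rangle_*\le2B\big(1+\sqrt{t-s}\big)\sqrt{\mathcal E_s}.$$

Since $\mathcal E_i$ is nonincreasing, $\mathcal E_t\le2\sqrt2B\sqrt{\mathcal E_s/(t-s+1)}$. For $s=\lceil t/2\rceil$ this yields $t\mathcal E_t\le4\sqrt2B\sqrt{s\mathcal E_s}$. Maximizing over $t\le k$ proves the first bound.

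By (3.4), $w_k-A^\top\xi_k\in C(x_k)$, and by (3.6), $\|w_k\|^2\le4\|M\|\mathcal E_k$. Together with $\rho\|e_k\|^2\le\mathcal E_k$, this bounds the KKT residual. The point $x_k$, and every $z$ with $F(z)<F(x_k)$, has norm at most $R(\bar\alpha)$. Hence (3.4) gives

$$U(x_k)\le\|\xi_k\|\|e_k\|+2R(\bar\alpha)\|w_k\|.\tag{3.11}$$

Lemma 2.1 gives the lower bound for $U(x_k)$.

A cluster point $x^*$ belongs to $\Omega$, because $e_k\to0$ and $\min_jf_j(x^*)\le\bar\alpha$. If some $z\in\Omega$ had $F(z)<F(x^*)$, lower semicontinuity would contradict $U(x_k)\to0$. ∎

## 4 Rate of Convergence

The multipliers form a bounded path with velocity $\rho e_k$. A rate slower than $1/k$ requires this velocity to turn while losing little length. We show that finitely many objectives allow very little such turning.

### 4.1 A monotone vector

Let $H=\max_j[f_j(x_0)-\inf f_j]$, and define

$$S_k=-\sum_{i=1}^k\langle\xi_i,e_i-e_{i-1}\rangle,\qquad q_k=S_k\mathbf 1+F(x_0)-F(x_k).$$

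For $s<t$, put

$$P(s,t)=\rho\sum_{i=s+1}^t\langle e_i,e_{i-1}-e_t\rangle,\qquad Q(s,t)=\rho\sum_{i=s+1}^t\langle e_i,e_{i-1}-e_s\rangle .$$

Substituting $\xi_i-\xi_s=\rho\sum_{l=s+1}^ie_l$ and exchanging the sums gives

$$S_t-S_s+\langle\xi_s,e_t-e_s\rangle=P(s,t),\qquad S_t-S_s+\langle\xi_t,e_t-e_s\rangle=Q(s,t).\tag{4.1}$$

**Lemma 4.1.** *The sequence $q_k$ is componentwise nondecreasing, and $0\le q_k\le(4B^2k+H)\mathbf 1$. For $1\le s<t$,*

$$\begin{aligned}\langle\lambda_s,q_t-q_s\rangle&\le P(s,t)-\langle w_s,x_t-x_s\rangle,\\ \langle\lambda_t,q_t-q_s\rangle&\ge Q(s,t)-\langle w_t,x_t-x_s\rangle.\end{aligned}\tag{4.2}$$

*Proof.* By (2.1) and (3.3),

$$f_j(x_k)-f_j(x_{k-1})\le\sigma_k+\tfrac12\|d_k\|_M^2\le S_k-S_{k-1}\le4B^2 .$$

Since $q_0=0$, the first two claims follow. For (4.2), apply (3.4) with $(k,x)=(s,x_t)$ and $(t,x_s)$, and use (4.1). ∎

### 4.2 An oscillation estimate

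In this subsection, intervals consist of integers. For vectors $y_t$ in a Euclidean space, let $\operatorname{osc}I=\max_{s,t\in I}\|y_s-y_t\|$. The next lemma does not refer to the algorithm.

**Lemma 4.2.** *For each $m\ge0$ there is a constant $c_m$ with the following property. Let $\ell\ge2$ be an integer, $\varepsilon>0$, and $I$ an interval with at most $2^\ell$ points. For $t\in I$, let $\lambda_t\in[0,1]^m$ and $q_t\in\mathbb R^m$. Suppose that for all $s<t$ in $I$:*

*(a) $\|y_{s+1}-y_s\|\le\varepsilon$ and $0\le q_t-q_s\le2^\ell\varepsilon^2\mathbf 1$;*

*(b) $\langle\lambda_s,q_t-q_s\rangle\le(t-s)\big((\operatorname{osc}[s,t])^2+\varepsilon^2\big)$;*

*(c) for every $p\in I$ with $p\le s$ and $\operatorname{osc}[p,s]\ge\varepsilon$,*

$$\sum_{i=s+1}^t\|y_i-y_s\|^2\le\langle\lambda_t,q_t-q_s\rangle+(t-p)\varepsilon^2 .$$

*Then $\operatorname{osc}I\le\ell^{c_m}\varepsilon$. One may take $c_m=\mathcal O(m!)$.*

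*Proof.* The hypotheses are preserved when $I$ shrinks or $\varepsilon$ grows. Conditions (a) and (b) are also preserved when a coordinate of $\lambda$ and $q$ is deleted. We will find a subinterval on which one coordinate can be deleted from (c) as well.

We prove $\operatorname{osc}I\le\Gamma_m\varepsilon$ by induction on $m$, where

$$K=(2\ell+3)(\ell+1)^m,\qquad G=256\sqrt m\,K\,\Gamma_{m-1},\qquad\Gamma_m=16KG^m,$$

with $G=1$ for $m=0$. These numbers satisfy $\Gamma_m\le\ell^{c_m}$ for $c_0=7$ and $c_m=m(c_{m-1}+3m+11)+2m+7$. This recursion gives $c_m=\mathcal O(m!)$.

Suppose that $\omega:=\operatorname{osc}I>\Gamma_m\varepsilon$, and put $\delta=\omega/(4K)>4G^m\varepsilon$.

*Step 1: cells and labels.* Let $t_0=\min I$. For $1\le i\le K$, let $t_i$ be the first time with $\|y_t-y_{t_0}\|\ge2i\delta$. It exists because $2K\delta=\omega/2$. By (a), $\|y_{t_i}-y_{t_0}\|\le2i\delta+\varepsilon$. Hence the $t_i$ increase strictly, and the points $y_{t_i}$ are pairwise at least $\delta$ apart.

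Give the cell $[t_{i-1},t_i]$ a label $\theta\in\mathbb R^m$. Its component $\theta_j$ is the least number in $\{\varepsilon^2,2\varepsilon^2,4\varepsilon^2,\dots,2^\ell\varepsilon^2\}$ such that

$$q_{t,j}-q_{t_i,j}\le\theta_j\,(t-t_{i-1})\quad\text{for all }t\in I,\ t\ge t_i.\tag{4.3}$$

It exists by (a). Every $s$ in the cell satisfies

$$\lambda_{s,j}\theta_j\le4\omega^2.\tag{4.4}$$

This is clear if $\theta_j=\varepsilon^2$. Otherwise, by minimality, some $t>t_i$ has $q_{t,j}-q_{s,j}\ge\frac12\theta_j(t-s)$, and (b) gives (4.4).

*Step 2: a lower bound on one cell.* There are $(\ell+1)^m$ labels. So some cells with indices $i_1<\dots<i_{2\ell+3}$ share a label $\theta$. Let $J$ be the last of them, and fix $t\in J$.

The numbers $T_a=t-t_{i_a}$ satisfy $T_1<2^\ell$ and $T_{2\ell+1}\ge1$. Hence $T_a\le2T_{a+2}$ for some $a\le2\ell-1$. Put $i=i_{a+1}$, $i'=i_{a+2}$ and $T=t-t_{i'}\ge1$. Then $t-t_{i'-1}\le t-t_{i-1}\le2T$.

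Apply (c) with $(p,s)=(t_{i-1},t_i)$ and with $(p,s)=(t_{i'-1},t_{i'})$. Adding the two inequalities and using (4.3) gives

$$\frac{T\delta^2}2\le\sum_{l=t_{i'}+1}^t\big(\|y_l-y_{t_i}\|^2+\|y_l-y_{t_{i'}}\|^2\big)\le4T\big(\langle\lambda_t,\theta\rangle+\varepsilon^2\big).$$

Thus $\langle\lambda_t,\theta\rangle\ge\delta^2/16$ for every $t\in J$. For $m=0$ this is a contradiction, which starts the induction.

For $m\ge1$, the sets $Z_j=\{t\in J:\lambda_{t,j}\theta_j\ge\delta^2/(16m)\}$ cover $J$. By (4.4),

$$\lambda_{t,j}\le\Lambda\lambda_{s,j}\quad\text{for }s\in Z_j,\ t\in J,\qquad\Lambda:=1024mK^2.\tag{4.5}$$

*Step 3: one of the sets is locally dense.* This is a finite Baire-type argument, as in Brown's lemma [3]. Start from $J^0=J$, which has oscillation at least $\delta$. If $J^{j-1}$ has a subinterval with oscillation at least $\delta G^{-j}$ that misses $Z_j$, call it $J^j$. We cannot construct $J^m$, since it would miss all the $Z_j$.

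Let $j$ be the index at which the construction fails. Put $J'=J^{j-1}$ and $\eta=\delta G^{-j}\ge\varepsilon$. Then $\operatorname{osc}J'\ge G\eta$, and every subinterval of $J'$ with oscillation at least $\eta$ meets $Z_j$.

*Step 4: deleting coordinate $j$.* Let $p\le s<t$ lie in $J'$, with $\operatorname{osc}[p,s]\ge\eta$. Choose $s_0\in Z_j\cap[p,s]$. Let $s_0<s_1<\dots<s_\nu=t$ list $s_0$, the points of $Z_j$ strictly between $s_0$ and $t$, and $t$.

The interior of $[s_{a-1},s_a]$ misses $Z_j$. So $\operatorname{osc}[s_{a-1},s_a]\le\eta+2\varepsilon\le3\eta$. By (4.5) and (b),

$$\lambda_{t,j}(q_{t,j}-q_{s,j})\le\Lambda\sum_{a=1}^\nu\lambda_{s_{a-1},j}\,(q_{s_a,j}-q_{s_{a-1},j})\le10\Lambda\eta^2(t-p).$$

Therefore (a)–(c) hold on $J'$ with coordinate $j$ deleted and $\varepsilon$ replaced by $4\sqrt\Lambda\,\eta$. The induction hypothesis gives

$$G\eta\le\operatorname{osc}J'\le4\sqrt\Lambda\,\Gamma_{m-1}\eta=G\eta/2,$$

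a contradiction. ∎

### 4.3 Convergence rate estimate

**Theorem 4.1.** *Suppose that $M=0$ or $\mu>0$. Put $\kappa=0$ in the first case and $\kappa=\|M\|/\mu$ in the second. For every $\rho>0$ and $k\ge1$,*

$$\sqrt{\mathcal E_k}\le400(1+\kappa)B\,\frac{\ell^{\,C_m}}k,\qquad \ell=\big\lceil\log_2(8k^3+2k^2H/B^2)\big\rceil,\quad C_m=2c_m+1 .$$

*Consequently, $\|Ax_k-b\|$, $|U(x_k)|$ and ${\rm KKT}(x_k,\xi_k)$ are $\mathcal O((\log k)^{C_m}/k)$. In particular, this holds for (MM) without smoothness or strong convexity.*

*Proof.* Fix $k$, and put $\Gamma=\ell^{c_m}$ and $y_i=\sqrt\rho\,e_i$. Consider a window $I=[a,a+N-1]$ with $1\le a<a+N\le k$. Let

$$D=\mathcal E_a-\mathcal E_{a+N},\qquad\varepsilon^2=20(1+\kappa)D+B^2/k^2 .$$

By (3.7) and $\|y_i\|^2=\mathcal E_i-\|d_i\|_M^2$, all $i,u\in I$ satisfy

$$\|y_{i+1}-y_i\|^2\le4D,\qquad\|d_i\|_M^2\le4\kappa D,\qquad\big|\|y_i\|^2-\|y_u\|^2\big|\le(1+4\kappa)D .$$

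For $s<t$ in $I$ and $u\in\{s,t\}$, (3.6) gives $|\langle w_u,x_t-x_s\rangle|\le8\kappa D(t-s)$. We also have the identity

$$2\langle y_i,y_{i-1}-y_u\rangle=\|y_i-y_u\|^2-\|y_i-y_{i-1}\|^2+\|y_{i-1}\|^2-\|y_u\|^2 .$$

Inserting these facts into (4.2) yields

$$\begin{aligned}2\langle\lambda_s,q_t-q_s\rangle&\le\sum_{i=s+1}^t\big(\|y_i-y_t\|^2+\varepsilon^2\big),\\ 2\langle\lambda_t,q_t-q_s\rangle&\ge\sum_{i=s+1}^t\big(\|y_i-y_s\|^2-\varepsilon^2\big).\end{aligned}$$

Moreover, $2(4B^2k+H)\le2^\ell\varepsilon^2$. Hence Lemma 4.2 applies to $(y_t,\lambda_t,2q_t)$, and $\operatorname{osc}I\le\Gamma\varepsilon$.

Since $\|\sum_{i\in I}y_i\|=\|\xi_{a+N-1}-\xi_{a-1}\|/\sqrt\rho\le2B$, we get $\|y_a\|\le2B/N+\Gamma\varepsilon$. Therefore

$$\mathcal E_a\le\frac{8B^2}{N^2}+3\Gamma^2\varepsilon^2=\beta+\Theta(\mathcal E_a-\mathcal E_{a+N}),$$

where $\beta=8B^2/N^2+3\Gamma^2B^2/k^2$ and $\Theta=60(1+\kappa)\Gamma^2$. Equivalently,

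$$\mathcal E_{a+N}-\beta\le(1-1/\Theta)(\mathcal E_a-\beta).\tag{4.6}$$

Let $\nu=\lceil\Theta\ell\rceil$. If $k\le2\nu$, then $\sqrt{\mathcal E_k}\le2B\le4\nu B/k$. Otherwise take $N=\lfloor(k-1)/\nu\rfloor\ge k/(2\nu)$, and apply (4.6) on $\nu$ consecutive windows starting at $a=1$. As $(1-1/\Theta)^\nu\le e^{-\ell}\le k^{-2}$,

$$\mathcal E_k\le\beta+\frac{4B^2}{k^2}\le(32\nu^2+3\Gamma^2+4)\frac{B^2}{k^2}\le\frac{36\nu^2B^2}{k^2}.$$

In both cases the claim follows from $\nu\le61(1+\kappa)\Gamma^2\ell$ and (3.10). ∎

The bound of Theorem 3.1 just fails to make $\|e_k\|^2$ summable. Theorem 4.1 makes it summable, and this prevents the iterates from drifting along the Pareto front.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, $F(x_k)$ converges to a vector $F^\infty$. Every cluster point $x^*$ is weakly Pareto optimal and satisfies $F(x^*)\le F^\infty$, with equality if $F$ is continuous on $X$. If all $f_j$ are strictly convex, $x_k$ converges to a Pareto optimal point. If $\mu>0$, then $\sum_k\|x_{k+1}-x_k\|<\infty$.*

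*Proof.* We have

$$S_k+\langle\xi_k,e_k\rangle=\langle\xi_0,e_0\rangle+\rho\sum_{i=1}^k\langle e_i,e_{i-1}\rangle,$$

so $S_k$ converges. The nondecreasing sequence $q_k\le(S_k+H)\mathbf 1$ then converges, and so does $F(x_k)$. The claims on cluster points follow from Theorem 3.1 and lower semicontinuity.

Under strict convexity, the midpoint $z$ of two distinct cluster points would satisfy $F(z)<F^\infty$. This contradicts $U(x_k)\to0$. Weak Pareto optimality also implies Pareto optimality in this case.

Finally, (3.7) gives $\sum_{i=k}^{2k-1}\|d_i\|\le2\sqrt{k\mathcal E_k/\mu}$, which is summable over $k=1,2,4,\dots$ ∎

## 5 Lower Bounds

### 5.1 Circulating multipliers

Let $N\ge12$, $\varphi=2\pi/N$ and $s=\sin(\pi/N)$. Let $\mathcal K$ be the regular polygon with vertices $u_i=(\cos i\varphi,\sin i\varphi)$, $i\in\mathbb Z$. The side $[u_i,u_{i+1}]$ has length $2s$, unit tangent $\mathbf t_i$ and outer unit normal $\mathbf n_i$. We have

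$$\mathbf t_{i+1}=\cos\varphi\,\mathbf t_i-\sin\varphi\,\mathbf n_i,\qquad \mathbf n_{i+1}=\sin\varphi\,\mathbf t_i+\cos\varphi\,\mathbf n_i .$$

Consider the recursion

$$\eta_{k+1}=\mathbf{proj}_{\mathcal K}(\eta_k+a_k),\qquad a_{k+1}=\gamma a_k+(1-\gamma)(\eta_{k+1}-\eta_k),\tag{5.1}$$

with $\eta_0=u_0$ and $a_0=s\mathbf t_0$. For $\gamma=0$, this is the scheme of Paoli and Schatzman [21] for a particle with inelastic impacts.

**Lemma 5.1.** *If $0\le\gamma\le1/3$, then $\eta_k$ visits every side infinitely often, and $\|a_k\|\ge s/(1+16s^2k)$. If $\gamma=0$, then also $\sum_k\|a_{k+1}-a_k\|<\infty$.*

*Proof.* The projection is nonexpansive, so $\|a_{k+1}\|\le\|a_k\|\le s$. We divide the motion into phases. At the start of phase $i$, we require

$$\eta=u_i+\alpha\mathbf t_i\ \text{ with } 0\le\alpha\le s,\qquad a=s_i(\mathbf t_i+\tan\psi\,\mathbf n_i)\ \text{ with } s_i>0,\ 0\le\psi\le2\varphi.$$

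This holds for $i=0$ with $s_0=s$.

While $\alpha+s_i\le2s$, a step increases $\alpha$ by $s_i$, keeps the tangential component of $a$, and multiplies its normal component by $\gamma$. The first step of the phase is of this kind. After it, $\psi\le\varphi$, because $\tan2\varphi\le3\tan\varphi$.

The phase ends with a step in which $\alpha+s_i>2s$. The vector $c=\eta+a-u_{i+1}$ then has $\langle c,\mathbf t_i\rangle>0$ and $\langle c,\mathbf n_i\rangle\ge0$, so $\langle c,\mathbf n_{i+1}\rangle>0$. The new position is therefore $u_{i+1}+\alpha'\mathbf t_{i+1}$ with $\alpha'=\max\{0,\langle c,\mathbf t_{i+1}\rangle\}\le s$.

The new velocity is a nonnegative combination of $a$, $\mathbf t_i$ and $\mathbf t_{i+1}$. Its angle $\psi$ relative to the new side thus lies in $[0,2\varphi]$. Since $\alpha'\ge\langle c,\mathbf t_{i+1}\rangle$,

$$s_{i+1}\ge\langle a,\mathbf t_{i+1}\rangle\ge s_i\cos2\varphi>0 .$$

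So the phases continue forever. Phase $i$ has $k_i\ge s/s_i$ steps, and $\sec2\varphi-1\le16s^2$. Hence $1/s_{i+1}-1/s_i\le16sk_i$. Summing over the completed phases proves the lower bound.

If $\gamma=0$, then $a=s_i\mathbf t_i$ after the first step of phase $i$, and $s_{i+1}=s_i\cos\varphi$. The velocity changes at most twice per phase, so its total variation is finite. ∎

**Theorem 5.1.** *Let $\rho>0$. In each of the following cases there are a problem and a starting pair such that, for every run of (MM), the multipliers do not converge and*

$$\rho\|Ax_k-b\|\ge\frac{s}{1+16s^2k}\quad\text{for all }k\ge0,\qquad s=\sin(\pi/N).\tag{5.2}$$

*(i) There are $m=N\ge12$ quadratic objectives with Hessian $\mu I$, for any given $0<\mu\le\rho/2$. Here the conclusion also holds for the single-loop method with $\tau=1/(\mu+\rho)$.*

*(ii) There are $m=2p\ge8$ smooth convex objectives, $N=2^p$, and (3.8) holds with $B=\rho^{-1/2}$. In particular,*

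$$\liminf_{k\to\infty}k\rho\|Ax_k-b\|\ge\frac{2^{m/2}}{16\pi},\qquad \rho\|Ax_k-b\|\ge\frac1{80\sqrt k}\ \text{ for }k=2^m .$$

*Proof.* (i) Take $f_j(x)=\frac\mu2\|x\|^2-\langle u_j,x\rangle$ on $\mathbb R^2$, with the constraint $x=0$. Up to a constant, both methods minimize

$$\max_{u\in\mathcal K}\langle u,x_k-x\rangle+\frac{\mu+\rho}2\|x\|^2+\langle\xi_k,x\rangle.\tag{5.3}$$

Put $\eta_k=\xi_k+\mu x_k$ and $a_k=\rho x_k$. The optimality condition says that $x_k-x_{k+1}$ is normal to $\mathcal K$ at $\eta_{k+1}\in\mathcal K$. Since

$$\eta_k+a_k-\eta_{k+1}=(\mu+\rho)(x_k-x_{k+1}),$$

this is (5.1) with $\gamma=\mu/(\mu+\rho)\le1/3$. Start as in (5.1). Lemma 5.1 gives (5.2). As $x_k\to0$ by Theorem 3.1, $\xi_k=\eta_k-\mu x_k$ does not converge.

(ii) We use the logarithmic lift of a regular polygon due to Ben-Tal and Nemirovski [1], in the form of Kaibel and Pashkovich [16]. Let $\mathcal K_i=\operatorname{conv}\{u_0,\dots,u_{2^i-1}\}$. For $i<p$, let $\nu_i$ be the unit normal of the line through $0$ at angle $(2^i-\frac12)\varphi$, oriented so that $\langle\nu_i,\cdot\rangle>0$ on $\mathcal K_i$. Reflection in this line shows that

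$$\mathcal K_{i+1}=\{u-\alpha\nu_i:\ u\in\mathcal K_i,\ 0\le\alpha\le2\langle\nu_i,u\rangle\}.$$

So $\mathcal K=\mathcal K_p$ is an affine image of a full-dimensional polytope in $\mathbb R^p$ defined by $m=2p$ inequalities. Since that polytope is bounded, some strictly positive combination of its slack functions equals $1$. Using the scaled slacks as coordinates gives

$$\mathcal K=\{V\lambda:\ \lambda\in\Delta_m,\ W\lambda=0\}.$$

Here $V$ and $W$ are matrices, $W$ has full row rank, and $W\lambda=0$ for some $\lambda>0$. It follows that $\max_j(W^\top y)_j\ge c\|y\|$ for some $c>0$.

First take $F(x,y)=W^\top y-V^\top x$, with the constraint $x=0$ and $y_0=0$. By linear programming duality, minimizing over $y$ in (MM) leaves (5.3) with $\mu=0$. Thus $(\xi_k,\rho x_k)$ follows (5.1) with $\gamma=0$.

Comparison with the choice $y=y_k$ gives $c\|y_{k+1}-y_k\|\le2\|V\|\|x_{k+1}-x_k\|$. By Lemma 5.1, all runs therefore stay in one closed ball $\mathcal B$. Adding $\frac12\operatorname{dist}^2(\cdot,\mathcal B)$ to each objective enforces Assumption 2 and changes no run. The last two estimates follow from (5.2) and $2/N\le s\le\pi/N$. ∎

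By (i), the power of $k$ in Theorem 4.1 is optimal even under strong convexity. So the rate $\mathcal O(1/k^2)$ that AMPD-QP obtains with an unbounded penalty is out of reach for (MM). By (ii), the bound $32B^2/k$ in Theorem 3.1 is optimal up to an absolute constant.

### 5.2 The logarithmic factor is necessary

**Theorem 5.2.** *Let $\rho=1$. For infinitely many $k$, there are a problem in $\mathbb R^5$ with three $10$-Lipschitz convex objectives and a run of (MM) such that*

$$\|Ax_k-b\|\ge\frac ck\sqrt{\frac{\log k}{\log\log k}} .$$

*Here $c>0$ is an absolute constant, and $B$ and $H$ are bounded by absolute constants.*

*Proof.* We prescribe the run and then interpolate it by a maximum of affine functions.

Let $N\ge4$, $T=(10N)^N$, $k=NT$, $\varphi=N^{-1/2}$ and $\epsilon=\varphi/T$. Identify $\mathbb R^2$ with $\mathbb C$. For $0\le t\le k$, put

$$e_t=\epsilon\,\big(\cos\varphi\,\exp(\mathrm i\varphi)\big)^{\lfloor t/T\rfloor},\qquad \xi_t=e_0+\dots+e_t .$$

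Then $\epsilon/2\le\|e_t\|\le\epsilon$, $\langle e_t,e_{t-1}\rangle=\|e_t\|^2$, and $\|\xi_t\|\le\varphi(2/\sin\varphi+1)\le3$. Define $S_t$, $P$ and $Q$ as in Section 4.1. Every term of $P(s,t)$ is at least $\|e_i\|(\|e_i\|-\|e_t\|)\ge0$. Also $Q(s,t)\le2k\epsilon^2=2/T$.

Let $j(i)=2$ for even $i$ and $j(i)=3$ for odd $i$. Starting from $q_0=0\in\mathbb R^3$, increase coordinate $j(i)$ by $(10N)^{-i}$ at time $iT$, for $1\le i\le N$. Keep $q_t$ constant at all other times.

For $iT<t\le(i+1)T$, let $\lambda_t$ put weight $\beta_i=2(10N)^i/T\le1$ on coordinate $j(i)$, and the rest on coordinate $1$. Set $\lambda_0=\lambda_1$. Then $\langle\lambda_t,q_t-q_{t-1}\rangle=0$. We claim that

$$\langle\lambda_s,q_t-q_s\rangle\le P(s,t),\qquad\langle\lambda_t,q_t-q_s\rangle\ge Q(s,t)\qquad(0\le s<t\le k).\tag{5.4}$$

For the first inequality, let $iT<s\le(i+1)T$, with $i=0$ if $s=0$. The left side vanishes unless $t\ge(i+2)T$. In that case it is at most $4/(T(10N)^2)=T\epsilon^2/(25N)$. The $T-1$ indices strictly between $(i+1)T$ and $(i+2)T$ contribute at least $(T-1)(1-\cos\varphi)\epsilon^2/4\ge T\epsilon^2/(24N)$ to $P(s,t)$.

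For the second inequality, let $iT<t\le(i+1)T$. If $s\ge iT$, then $Q(s,t)=0$. Otherwise the left side is at least $\beta_i(10N)^{-i}=2/T$.

Now put $\omega_t=S_t\mathbf 1-q_t$ and $x_t=(\omega_t,e_t)$. Since $|S_t|\le3/T$ and $\|q_t\|\le1/39$, these points lie in the closed unit ball $\mathcal B\subset\mathbb R^5$. For $x=(\omega,e)\in\mathbb R^3\times\mathbb R^2$, define

$$\psi(x)=\max_{0\le s\le k}\big[\langle\lambda_s,\omega_s-\omega\rangle+\langle\xi_s,e_s-e\rangle\big],\qquad F(x)=\omega+\big(\psi(x)+5\operatorname{dist}(x,\mathcal B)\big)\mathbf 1,$$

and impose the constraint $e=0$. By (4.1) and (5.4), $\psi(x_t)=0$, so $F(x_t)=\omega_t$.

The function $\psi$ is $\sqrt{10}$-Lipschitz. Hence the $f_j$ are $10$-Lipschitz, vanish at $x_0$, and are at least $\frac45\operatorname{dist}(\cdot,\mathcal B)-10$. So $H$ and the constants of Lemma 3.3 are bounded by absolute constants.

The subproblem objective at step $t$ is at least

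$$\langle\lambda_t,F(x)-F(x_{t-1})\rangle+\langle\xi_t,e\rangle-\tfrac12\|e_t\|^2 .$$

By the definition of $\psi$, $x_t$ minimizes this expression. Equality with the subproblem objective holds at $x_t$, because $q_t\ge q_{t-1}$ and $\langle\lambda_t,q_t-q_{t-1}\rangle=0$. Thus $(x_t,\xi_t)$ is a run of (MM). Finally, $\|e_k\|\ge\sqrt N/(2k)$ and $N\sim\log k/\log\log k$. ∎

## 6 An Anchored Multiobjective Primal-Dual Method

Halpern's anchoring [12] avoids these lower bounds and keeps $\rho$ and $M$ fixed. For $k\ge0$, put

$$\hat z_k=(\hat x_k,\hat\xi_k)=\frac{z_0+kz_k}{k+1}.$$

In (3.1), replace $\xi_{k-1}$ by $\hat\xi_{k-1}$ in both lines, and replace the proximal center by $\hat x_{k-1}$. Use the model

$$\phi_{k,j}(x)=g_j(x)-g_j(x_{k-1})+\langle\nabla h_j(\hat x_{k-1}),x-x_{k-1}\rangle .$$

It still vanishes at $x_{k-1}$, which is what (3.3) requires. With that inequality in hand, we can follow the analysis of Lieder [17] and Diakonikolas [8].

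**Theorem 6.1.** *Let $\mu\ge0$ and $B_0=\|z_0\|_*+\|M\|^{1/2}R(\bar f)+(\bar f-\underline f)/(\delta_0\sqrt\rho)$. For $k\ge1$, the anchored method satisfies*

$${\rm KKT}(x_k,\xi_k)\le\frac{2B_0\sqrt{\rho^{-1}+4\|M\|}}k,\qquad|U(x_k)|=\mathcal O(1/k).$$

*Proof.* In this proof, let $v_k=z_k-\hat z_{k-1}=(d_k,\rho e_k)$, and

$$p_k=\nabla h_{\lambda_k}(\hat x_k)-\nabla h_{\lambda_k}(\hat x_{k-1}),\qquad w_k=\nabla h_{\lambda_k}(x_k)-\nabla h_{\lambda_k}(\hat x_{k-1})-Md_k .$$

The separation argument gives (3.2) as before, and (3.3), (3.5), (3.6) follow in the same way. Inequality (3.4) follows from (3.2) and the convexity of $h_{\lambda_k}$.

Since $x_{k+1}-x_k=(\hat x_k-\hat x_{k-1})+(d_{k+1}-d_k)$, inequalities (3.3) and (2.2) give

$$\langle v_{k+1}-v_k,z_{k+1}-z_k\rangle_*\le-\langle p_k,x_{k+1}-x_k\rangle\le\tfrac14\|v_{k+1}-v_k\|_*^2 .$$

Therefore $\|z_{k+1}-z_k\|_*\le\|\hat z_k-\hat z_{k-1}\|_*$. Define

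$$\Psi_k=\tfrac{k(k+1)}2\|v_{k+1}\|_*^2-(k+1)\langle v_{k+1},\hat z_k-z_0\rangle_* .$$

Using $\hat z_k-\hat z_{k-1}=v_k-(\hat z_k-z_0)/k=(kv_k-\hat z_{k-1}+z_0)/(k+1)$, we obtain

$$\Psi_k-\Psi_{k-1}=\tfrac{k(k+1)}2\big(\|z_{k+1}-z_k\|_*^2-\|\hat z_k-\hat z_{k-1}\|_*^2\big)\le0 .$$

As $\Psi_0=0$, it follows that

$$\tfrac{k-1}2\|v_k\|_*^2\le\langle v_k,\hat z_{k-1}-z_0\rangle_*.\tag{6.1}$$

The function $f_{\lambda_k}$ has a minimizer $x^*$ on $\Omega$, and $\|x^*\|\le R(\bar f)$. Since $b$ is in the relative interior of $AX$, there is $\xi^*\in E$ with $f_{\lambda_k}(x)+\langle\xi^*,Ax-b\rangle\ge f_{\lambda_k}(x^*)$ on $X$ [23, Theorem 28.2]. Testing on $Y$ gives $\delta_0\|\xi^*\|\le\bar f-\underline f$.

Let $z^*=(x^*,\xi^*)$. Combining the multiplier inequality at $x=x_k$ with (3.5) at $x=x^*$ gives

$$\langle v_k,\hat z_{k-1}-z^*\rangle_*\le-\tfrac12\|v_k\|_*^2 .$$

With (6.1), this yields $\|v_k\|_*\le2\|z^*-z_0\|_*/k\le2B_0/k$. The KKT bound follows from (3.4) and (3.6).

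Finally, testing (3.4) on $Y$ gives

$$\min_jf_j(x_k)+(\delta_0-\|e_k\|)\|\Pi\xi_k\|\le\bar f+\|w_k\|\big(\|x_k\|+R(\bar f)\big).$$

Closed convex functions with bounded level sets grow at least linearly, and $e_k,w_k\to0$. So $x_k$, $\xi_k$ and $\min_jf_j(x_k)$ are bounded. The argument for (3.11) and Lemma 2.1 now give $|U(x_k)|=\mathcal O(1/k)$. ∎

## 7 Conclusion

The method of multipliers solves (LCMOP) with any fixed penalty, although its multipliers may circulate forever. For each fixed number of objectives, it keeps the classical rate $1/k$ up to a power of $\log k$, and some such factor is necessary. Uniformly in the number of objectives, the exact order is $k^{-1/2}$. Anchoring restores the order $1/k$.

Several questions remain. The exponent $C_m=\mathcal O(m!)$ is probably far from optimal, and we do not know whether a logarithm is needed for two objectives. For $M\ne0$ and $\mu=0$, Theorem 3.1 gives optimality of the cluster points but not convergence of the whole sequence. Inexact solution of the subproblems is also not treated here.
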